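# One-Sigma Probing: Limits of Measurement Efficient Quickest Change Detection under Time-Varying Changes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive probes such as RoME-QCD detect a permanent change of known minimal size with bounded delay, at a measurement frequency that does not grow with the mean time γ to false alarm. We determine how far this property extends when the mean shift θ varies over time and the delay is weighted by a nondecreasing loss ℓ(θ) that saturates at one standard deviation. We keep the assumptions of a known baseline, independent measurements and instantaneous bursts. Under a variance bound of at least twice the baseline variance, a bounded frequency suffices if and only if $\int_0^1\ell(\theta)\theta^{-3}d\theta<\infty$. For Gaussian shifts and the Kullback-Leibler loss $\min(\theta,1)^2/2$, the least frequency that guarantees weighted delay β is $(1+o(1))\log\gamma/(\beta\sqrt{8\pi e})$ as $\gamma\to\infty$. The constant comes from a sharp inequality for sequential tests.**

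## I. Introduction

A network probe should measure rarely in normal operation and still react quickly when performance degrades. Lindståhl, Proutiere and Johnsson [1] showed that both are possible when the post-change distribution is only known to lie in a suitable uncertainty set. Their probe, RoME-QCD, sends a burst of measurements whenever it suspects a change. It meets any false alarm constraint at the same pre-change frequency.

Two of their experiments raise the question of how much robustness is available on these terms. In one, the user equipment moves back and forth in a corridor. Such a degradation comes and goes, whereas the analysis assumes a fixed post-change distribution. In the other, a probe tuned for small shifts faces a large one, and it measures about ten times as often as a probe tuned for large shifts. An operator would like one probe that handles shifts of varying size, and that is allowed to be slow only when the shift does little harm.

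We formalize this by charging a loss $\ell(\theta)$ for each unit of time during which a mean shift $\theta$ goes unreported. The loss is nondecreasing and saturates at one baseline standard deviation. The measurement model is that of [1]. Our contributions are as follows.

(1) For any baseline with finite positive variance, and changes whose variance is bounded by $V\ge2$ times that variance, we show that the optimal weighted delay at frequency $f\ge1/\gamma$ has order $f^{-1}\int_{(f\gamma)^{-1/2}}^\infty\ell(\theta)\theta^{-3}d\theta$. This identifies the losses for which the frequency can be independent of $\gamma$.

(2) The Kullback-Leibler (KL) loss narrowly fails this criterion. For Gaussian shifts we find its exact leading constant, with a lower bound that holds for all adaptive randomized probes.

(3) We prove that every stopping time $\sigma$ for $\mathcal N(\theta,1)$ observations satisfies
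$$\int_0^\infty \mathbb P_\theta(\sigma=\infty)\,\frac{d\theta}{\theta^3}\le\sqrt{\frac{\pi e}{2}}\;\mathbb E_0[\sigma],$$
and that the constant is best possible. It is approached by tests that continue while the sample mean stays one standard error above the baseline.

## II. Related work

Detection by instantaneous sequential tests separated by idle periods goes back to Assaf and Ritov [2], and our probe shares that structure. Srivastava and Wu [3] showed that two sampling rates are optimal for a known Brownian drift. Yakir [4] treated an unknown constant normal mean under a bound on the false alarm probability. The closest works are [1] and its predecessor [5]. All of these concern permanent changes.

Banerjee and Veeravalli [6] and Hou, Bidkhori and Banerjee [7] combined observation control with an unknown post-change distribution. They allow one observation per slot, so their delay grows with $\gamma$. Liang and Veeravalli [8] studied mean-shifted sets without sampling control. Weighting the delay by KL divergence follows Moustakides [9], and averaging over the change time follows Shiryaev [10].

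Our lower bound uses rare bad periods. These resemble the rare biased coins of Jamieson, Haas and Recht [11] and of Lee and Valiant [12], who also reduce adaptive algorithms to stopping rules for a single coin. Their hard instances have a single gap and give bounds up to constant or logarithmic factors. Here we must show that the costs of all gap sizes add up, although one burst can test many sizes at once.

We borrow three further ideas. Spreading effort over dyadic scales is Levin's work investment strategy, see [13]. The critical role of the boundary $\sqrt t$ for the integrability of exit times is due to Blackwell and Freedman [14] and Breiman [15]. Starting a statistic from a quasi-stationary law is due to Pollak [16]. To our knowledge, the three contributions above are new.

## III. Monitoring time-varying changes

### A. Detection framework

The pre-change distribution $p_\infty$ is known and is normalized to mean 0 and variance 1. Let $\theta(p)$ be the mean of a distribution $p$. We consider two uncertainty sets.

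- The *moment set* $\mathcal M_V$, with $V\ge2$, contains all distributions with nonnegative mean and variance at most $V$. Here $p_\infty$ is arbitrary.
- The *Gaussian set* is $\mathcal G=\{\mathcal N(\theta,1):\theta\ge0\}$. Here $p_\infty=\mathcal N(0,1)$, and we put $V=1$.

A *change* consists of a time $\nu\ge0$ and a deterministic, piecewise constant path $(p_t)$ in the uncertainty set, with $p_t=p_\infty$ for $t<\nu$. A measurement at time $t$ is a fresh draw from $p_t$.

The probe chooses its measurement times adaptively and may randomize. As in [1], consecutive measurements may be separated by zero time, and the alarm is raised at a measurement. Let $N$ be the number of measurements and $T$ the alarm time, with $T=\infty$ if there is no alarm. We write $\mathbb P_\infty$ and $\mathbb E_\infty$ when no change occurs.

### B. Performance metrics and trade-offs

*Weighted delay:* A *loss* is a nondecreasing function $\ell:[0,\infty)\to[0,\infty)$ that vanishes at 0 and is constant on $[1,\infty)$. The weighted delay is
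$$D=\sup\ \mathbb E\Big[\int_\nu^T\ell(\theta(p_t))\,dt\ \Big|\ T\ge\nu\Big],$$
where the supremum is over changes with $\mathbb P_\infty(T\ge\nu)>0$. Taking $\ell=\mathbf 1\{\theta\ge\eta\}$ with $0<\eta\le1$, and allowing only permanent changes, recovers the delay criterion of [1] for mean-shifted sets.

We write $D_h\le D$ for the supremum over changes that are constant on each *slot* $[\nu+ih,\nu+(i+1)h)$, $i\ge0$.

*False alarms and measurement cost:* A probe that is restarted after each false alarm has long-run measurement frequency $\mathbb E_\infty[N]/\mathbb E_\infty[T]$.

**Definition 1.** *A probe is $(f,\gamma)$-feasible if $\gamma\le\mathbb E_\infty[T]<\infty$ and $\mathbb E_\infty[N]\le f\,\mathbb E_\infty[T]$. For $f\gamma\ge1$, let $D^*(f,\gamma)$ be the infimum of $D$ over these probes. For a fixed delay requirement $\beta>0$, let*
$$f^*(\gamma)=\inf\{f\ge1/\gamma:\ D^*(f,\gamma)\le\beta\}.$$

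## IV. Analysis and Algorithms

We first bound the information in one burst and deduce a lower bound for all probes. We then construct a matching probe. All proofs are in Appendix A.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
$$\lambda=\frac1{2\varphi(1)}=\sqrt{\frac{\pi e}2},\qquad L_\theta(t,x)=e^{\theta x-\theta^2t/2}.$$
The letters $c$ and $C$ denote positive absolute constants that may change between lines.

### A. The information in a burst

Suppose that a slot is usually normal but occasionally has a shift drawn from a measure $\rho$. The next lemma bounds the KL divergence that any stopping rule can extract from this slot.

**Lemma 1.** *Let $\varepsilon>0$, $0<m\le1$ and $a=m\varepsilon^2$. Let $\rho$ be a measure on $[\varepsilon,\infty)$ with density at most $a\theta^{-3}$, and put*
$$M(t,x)=1+\int(L_\theta(t,x)-1)\,\rho(d\theta).$$
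*For a standard Brownian motion $W$ and any integrable, possibly randomized, stopping time $\sigma$,*
$$\mathbb E[-\log M(\sigma,W_\sigma)]\le a\,(\lambda+Cm^{1/5})\,\mathbb E[\sigma].$$

Convexity of the divergence would give the coefficient $\int\frac12\theta^2\rho(d\theta)$, which grows with the number of scales covered by $\rho$. The coefficient in Lemma 1 does not.

### B. A lower bound for all measurement schedules

Let $H$ be the binary entropy function in nats.

**Proposition 1.** *Consider the Gaussian set and any loss. Let $h>0$, $0<\varepsilon<b\le\infty$, $0<m\le1$ and $0<\delta\le1/2$. Every $(f,\gamma)$-feasible probe satisfies*
$$f\,\big(D_h+h\ell(b)\big)\ \ge\ \frac{(1-\delta)\,e^{-2H(\delta)}\,\big(1-e^{-m\delta\varepsilon^2f\gamma}\big)}{\lambda+Cm^{1/5}}\int_\varepsilon^b\frac{\ell(\theta)}{\theta^3}\,d\theta,$$
*where $\ell(\infty)=\ell(1)$.*

### C. The probing algorithm

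RoME-QCD measures only at multiples of its calm period, so it cannot see a change that is absent at those instants. We start bursts at Poisson times instead.

A *test* is a possibly randomized stopping time $\sigma\ge1$ for independent, identically distributed measurements, with $\mathbb E_\infty[\sigma]<\infty$. Stopping means that the suspicion is dismissed. The *power* of the test against $p$ is $q(p)=\mathbb P_p(\sigma=\infty)$.

**Algorithm 1** (Poisson burst probe)

*Input:* $f$ and $\gamma$ with $f\gamma\ge1$, and finitely many tests $\sigma_j$ with weights $w_j>0$.

1. Set $A=\sum_jw_j\mathbb E_\infty[\sigma_j]$ and $r_j=w_j\,(f-\frac1{2\gamma})/A$.
2. Choose $K\ge1$ such that $\sum_jr_j\mathbb P_\infty(\sigma_j>K)\le\frac1{2\gamma}$.
3. Run independent Poisson clocks: one of rate $r_j$ for each test, and a timer of rate $\frac1{2\gamma}$.
4. When clock $j$ rings, run test $j$ in one burst. Raise the alarm if the test has not stopped after $K$ measurements.
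5. When the timer rings, measure once and raise the alarm.

The timer limits the loss from shifts too small to be worth testing.

**Lemma 2.** *Suppose that $\sum_jw_jq_j(p)\ge\ell(\theta(p))$ for every $p$ in the uncertainty set with $\theta(p)\ge\varepsilon$. Then Algorithm 1 is $(f,\gamma)$-feasible, and*
$$D\le\max\Big\{\frac{A}{f-1/(2\gamma)},\ \ 2\gamma\sup_{\theta<\varepsilon}\ell(\theta)\Big\}.$$

It remains to cover the loss with power functions at a small cost $A$. Simple voting tests do this up to a constant factor.

**Lemma 3.** *Let $0<\varepsilon\le1$, and let $g\ge0$ be nondecreasing and constant on $[1,\infty)$. For either uncertainty set, there are finitely many weighted tests such that $\sum_jw_jq_j(p)\ge g(\theta(p))$ whenever $\theta(p)\ge\varepsilon$, and*
$$A\le544\,V\int_\varepsilon^\infty g(\theta)\theta^{-3}d\theta.$$

For the exact constant we use the *one-sigma test* with parameter $\varepsilon\in(0,1]$. Draw a head start $\zeta$ with density
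$$\omega(z)=(z^2-1)\varphi(z)/\varphi(1),\qquad z>1.$$
Given measurements $X_1,X_2,\dots$, put $W_{1+n}=\zeta+X_1+\dots+X_n$ for $n\ge0$. Interpolate with independent simulated Brownian bridges. Under $\mathcal N(\theta,1)$, the process $(W_t)_{t\ge1}$ is then a Brownian motion with drift $\theta$. The test stops after $\sigma=\lceil S\rceil-1$ measurements, where
$$S=\inf\big\{t\ge1:\ W_t\le\max(\sqrt t,\ \varepsilon t/2)\big\}.$$

**Lemma 4.** *For the Gaussian set, the one-sigma test satisfies $\mathbb E_\infty[\sigma]\le2+\log(4/\varepsilon^2)$ and*
$$q(\mathcal N(\theta,1))\ge2\lambda\theta^2-C(\theta^{5/2}+\varepsilon^2),\qquad\varepsilon\le\theta\le1.$$

### D. The optimal trade-off

We can now state the main results. Put
$$\Psi(n)=\int_{1/\sqrt n}^\infty\ell(\theta)\theta^{-3}d\theta.$$

**Theorem 1.** *For either uncertainty set, there is $c_1>0$, depending only on $p_\infty$, such that for every loss and all $f\gamma\ge1$,*
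$$c_1\Psi(f\gamma)\le f\,D^*(f,\gamma)\le CV\,\Psi(f\gamma).$$
*Consequently, $f^*(\gamma)$ stays bounded as $\gamma\to\infty$ if and only if $\int_0^1\ell(\theta)\theta^{-3}d\theta<\infty$.*

For example, let $\ell(\theta)=\min(\theta,1)^\alpha$. Then $f^*(\gamma)$ is bounded for $\alpha>2$, has order $\log\gamma$ for $\alpha=2$, and has order $\gamma^{2/\alpha-1}$ for $0<\alpha<2$. The next theorem gives the constant in the critical case.

**Theorem 2.** *Consider the Gaussian set and $\ell(\theta)=\frac12\min(\theta,1)^2\,\mathbf 1\{\theta\ge\eta\}$, where $\eta=0$ is allowed. Suppose that $n=\min(f\gamma,\eta^{-2})\ge16$. Then*
$$\frac{\log n}{\sqrt{8\pi e}}-C\log\log n\ \le\ f\,D^*(f,\gamma)\ \le\ \frac{\log n}{\sqrt{8\pi e}}+C.\tag{1}$$
*Moreover, for every $h>0$, every $(f,\gamma)$-feasible probe satisfies*
$$f\,D_h\ge\frac1{\sqrt{8\pi e}}\log\frac n{1+fh}-C\log\log n.\tag{2}$$
*In particular, for $\eta=0$ and $\gamma\to\infty$,*
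$$f^*(\gamma)=(1+o(1))\frac{\log\gamma}{\beta\sqrt{8\pi e}}.$$

Lemmas 1 and 4 also give the inequality announced in the introduction.

**Theorem 3.** *Let $\mathbb P_\theta$ be the law of independent $\mathcal N(\theta,1)$ observations, or of Brownian motion with drift $\theta$. Every possibly randomized stopping time $\sigma$ satisfies*
$$\int_0^\infty\mathbb P_\theta(\sigma=\infty)\,\theta^{-3}d\theta\le\lambda\,\mathbb E_0[\sigma].$$
*In both cases $\lambda=\sqrt{\pi e/2}$ is the smallest possible constant.*

## V. Discussion

For $\ell=\mathbf 1\{\theta\ge\eta\}$ with $0<\eta\le1$, Theorem 1 gives $D^*\le CV/(f\eta^2)$ for every $\gamma\ge1/f$. The frequency guarantee of [1] for mean-shifted sets thus extends to intermittent changes, and it needs no subgaussian assumption.

For Gaussian shifts of size at least $\eta$, the tuning in [1, Theorem 1] guarantees a delay of order $1/(f\eta^2)$, whatever the true shift. Under the conditions of Theorem 2 with $\eta>0$, our probe detects every permanent shift $\theta\in[\eta,1]$ within expected time
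$$\frac{2}{f\theta^2}\Big(\frac{\log(1/\eta)}{\sqrt{2\pi e}}+C\Big).$$
When $f\gamma\ge\eta^{-2}$, the logarithm and its coefficient are unavoidable if the guarantee is to cover time-varying shifts. We do not claim this for permanent shifts alone. The variation can, however, be very slow. By (2), the leading constant is unchanged when the shift is held fixed on slots of length $n^{o(1)}/f$.

Our upper bounds use instantaneous bursts, as RoME-QCD does. Our lower bounds also apply to probes with a minimum spacing between measurements. The results are analytical, and we have not optimized the number of post-change measurements.

## VI. Conclusion

For time-varying mean shifts of bounded variance, an integral test decides whether false alarms can be made arbitrarily rare at a bounded measurement frequency. The KL loss fails the test by a logarithm. For Gaussian shifts, a probe built around the one-sigma test attains the optimal coefficient of that logarithm. The exact constant for non-Gaussian families, and the optimal trade-off when bursts take positive time, remain open.

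## Appendix A: Proofs

### A. Proof of Lemma 1

The scaling $(\theta,t,x)\mapsto(\theta/\varepsilon,\varepsilon^2t,\varepsilon x)$ reduces the claim to $\varepsilon=1$ and $a=m$. The event $\sigma=0$ contributes nothing, so we may assume $\sigma>0$. Write $z=x/\sqrt t$.

*Step 1: a potential function.* Let $u(z)=0$ for $z\le1$, and
$$u(z)=\lambda(z-1)^2+\int_1^z\frac{(z-s)^2}{2\varphi(s)}\,ds\qquad\text{for }z>1.$$
On $(1,\infty)$ we have $u'''=1/\varphi$, and hence $u''''=zu'''$. Also $u(1)=u'(1)=0$ and $u''(1+)=u'''(1+)=2\lambda$. By l'Hôpital's rule, $u(z)\sim z^{-3}/\varphi(z)$ as $z\to\infty$, so $\int u\varphi<\infty$.

Put $U(t,x)=t\,u(z)\ge0$. Then $U_t+\frac12U_{xx}=w(z)$, where $w=u-\frac z2u'+\frac12u''$. On $(1,\infty)$,
$$2w'=u'-zu''+u''',\qquad 2w''=u''''-zu'''=0.$$
Since $w(1+)=\lambda$ and $w'(1+)=0$, we obtain $w=\lambda\mathbf 1\{z>1\}$.

For $t>0$, the function $U$ is $C^1$ with locally Lipschitz derivatives, so Itô's formula applies from any time $s>0$. Localization and Fatou's lemma give
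$$\mathbb E[U(\sigma\vee s,W_{\sigma\vee s})]\le s\int u\varphi+\lambda\mathbb E[\sigma].$$
Letting $s\downarrow0$ and using Fatou's lemma again,
$$\mathbb E[U(\sigma,W_\sigma)]\le\lambda\mathbb E[\sigma].\tag{3}$$

*Step 2: a pointwise bound.* Write $M=1+mY$. Then $Y$ is the integral of $L_\theta-1$ over $[1,\infty)$ against a density at most $\theta^{-3}$, so $Y\ge-1/2$. Let $G(y)=y-\log(1+y)$. We have $G(y)\le y^2$ for $y\ge-1/2$, and $0\le G'\le1$ on $[0,\infty)$. We claim that for every $R\ge2$,
$$G(mY)\le2m^2e^{R^2}(x^2+t)+m\,(1+Ce^{-R^2/4})\,U(t,x).\tag{4}$$

Suppose first that $Y\le0$. Since
$$1-L_\theta\le\min(1,\ \theta|x|+\theta^2t/2)\le\theta(|x|+\sqrt t),$$
we have $|Y|\le|x|+\sqrt t$, and (4) follows. In the remaining cases $Y>0$, which forces $x>0$.

If $z\le R$, the exponent of $L_\theta$ is at most $\min(\theta x,R^2/2)$. Hence $L_\theta-1\le\theta xe^{R^2/2}$ and $Y\le xe^{R^2/2}$, which gives (4).

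If $z>R$, we use $L_\theta-1\le L_\theta-L_{-\theta}=2\sinh(\theta x)e^{-\theta^2t/2}$. Separating the linear term of $\sinh$ and substituting $v=\theta\sqrt t$ yields
$$Y\le2x+t\,k(z),\qquad k(z)=2\int_0^\infty(\sinh vz-vz)\,e^{-v^2/2}v^{-3}dv.$$
Now $k'''(z)=2\int_0^\infty\cosh(vz)e^{-v^2/2}dv=1/\varphi(z)$. Thus $k-u$ is a fixed polynomial of degree at most two on $[1,\infty)$. Since $u(z)\ge cz^{-3}e^{z^2/2}$ for $z\ge2$, it follows that $k(z)\le(1+Ce^{-R^2/4})u(z)$. Finally,
$$G(mY)\le G(2mx)+mt\,k(z)\le4m^2x^2+mt\,k(z),$$
which proves (4).

*Step 3: expectations.* For bounded $\sigma$, we have $\mathbb E[M(\sigma,W_\sigma)]=1$ and $\mathbb E[W_\sigma^2]=\mathbb E[\sigma]$. By (3) and (4),
$$\mathbb E[-\log M]=\mathbb E[G(mY)]\le m\,\big(\lambda+Ce^{-R^2/4}+4me^{R^2}\big)\,\mathbb E[\sigma].$$
The choice $R^2=4+\frac45\log(1/m)$ gives the claim.

For general $\sigma$, apply this to $\sigma\wedge j$ and let $j\to\infty$. The stopped values of $M$ are at least $1/2$ and have mean 1, so their logarithms are uniformly integrable. □

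### B. Proof of Proposition 1

Let $a=m\varepsilon^2$, and let $\rho$ have density $a\theta^{-3}$ on $[\varepsilon,b)$. Its mass is at most $1/2$. Put $\bar\ell=\int\ell\,d\rho$ and $\kappa=a(\lambda+Cm^{1/5})$, with $C$ as in Lemma 1.

For a given $\nu$, assign independent shifts $\theta_0,\theta_1,\dots$ to the slots. Each shift has law $\rho$ on $[\varepsilon,b)$ and equals 0 with the remaining probability. Let $\mathbb P_\nu$ be the resulting law of the probe's run.

The event $\{T\ge\nu\}$ depends only on the probe's random seed and the measurements before $\nu$. With $\Gamma=\mathbb E_\infty[T]$, we can therefore define two probability measures on pairs consisting of $\nu$ and a run:
$$dP=\Gamma^{-1}\mathbf 1\{T\ge\nu\}\,d\mathbb P_\infty\,d\nu,\qquad dQ=\Gamma^{-1}\mathbf 1\{T\ge\nu\}\,d\mathbb P_\nu\,d\nu.$$
They give the same joint law to $\nu$, the seed and the measurements before $\nu$.

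Let $N(s)$ count the measurements in $[\nu,\nu+s)$. Each measurement is counted for a set of $\nu$ of length at most $s$. Hence
$$\mathbb E_P[N(s)]\le fs,\qquad P(T<\nu+s)=\frac{\mathbb E_\infty[\min(T,s)]}\Gamma\le\frac s\gamma.\tag{5}$$

*Loss.* On $\{T\ge\nu\}$,
$$h\sum_{i\ge0}\ell(\theta_i)\mathbf 1\{T\ge\nu+ih\}\le\int_\nu^T\ell(\theta(p_t))\,dt+h\ell(b).$$
Under $\mathbb P_\nu$, the shift $\theta_i$ is independent of $\{T\ge\nu+ih\}$. Every realization of the shifts is a change allowed in $D_h$. Taking expectations and integrating over $\nu$ gives
$$D_h+h\ell(b)\ge\bar\ell\int_0^\infty Q(T\ge\nu+s)\,ds.\tag{6}$$

*Information.* Fix $s\le\delta\gamma$. Consider the record consisting of $\nu$, the seed and all measurements before $\nu+s$. It is finite $P$-almost surely. Let $N_i$ and $S_i$ be the number and the sum of its measurements in slot $i$. By independence of the shifts, the density of $Q$ with respect to $P$ on finite records is $\prod_iM(N_i,S_i)$.

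Under $P$, given $\nu$, the seed and the measurements before slot $i$, the number $N_i$ is a stopping time for fresh standard normal variables. Applying Lemma 1 conditionally in each slot and using (5), the laws of the record satisfy
$$\mathrm{KL}(P\|Q)=\sum_i\mathbb E_P[-\log M(N_i,S_i)]\le\kappa fs.$$

Let $x=P(T<\nu+s)\le\delta$ and $y=Q(T\ge\nu+s)$. The data processing inequality gives $(1-x)\log(1/y)-H(x)\le\kappa fs$, so
$$y\ge e^{-2H(\delta)}\,e^{-\kappa fs/(1-\delta)}.$$
Insert this in (6) and integrate over $0\le s\le\delta\gamma$. Since $\kappa/(1-\delta)\ge a$, we obtain
$$D_h+h\ell(b)\ge\frac{\bar\ell}{\kappa f}\,(1-\delta)\,e^{-2H(\delta)}\,(1-e^{-a\delta f\gamma}).$$
This is the claim. □

### C. Proof of Lemma 2

Given the change, the bursts have independent outcomes. By Poisson thinning, $T$ is the first point of a Poisson process with intensity $\Lambda(p_t)$, where
$$\Lambda(p)=\frac1{2\gamma}+\sum_jr_j\mathbb P_p(\sigma_j>K)\ \ge\ \frac1{2\gamma}+\sum_jr_jq_j(p).$$
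The choice of $K$ gives $\gamma\le\mathbb E_\infty[T]\le2\gamma$. By Wald's identity,
$$\frac{\mathbb E_\infty[N]}{\mathbb E_\infty[T]}=\frac1{2\gamma}+\sum_jr_j\mathbb E_\infty[\sigma_j\wedge K]\le f.$$

Given $T\ge\nu$, the variable $\int_\nu^T\Lambda(p_t)dt$ is exponential with mean 1. Therefore $D\le\sup_p\ell(\theta(p))/\Lambda(p)$. Bound $\Lambda(p)$ from below using the tests when $\theta(p)\ge\varepsilon$, and using the timer otherwise. □

### D. Proof of Lemma 3

For $0<v\le1$, group the measurements into blocks of size $\lceil16V/v^2\rceil\le17V/v^2$. A block votes $+1$ if its mean exceeds $v/2$, and $-1$ otherwise. A counter starts at 1 and adds the votes. The test stops when the counter reaches 0.

By Chebyshev's inequality, a vote is $+1$ with probability at most $1/4$ under $p_\infty$. The expected number of blocks is then at most 2, so the test costs at most $34V/v^2$. If $\theta(p)\ge v$, a vote is $+1$ with probability at least $3/4$. The power is then at least $2/3$, by the gambler's ruin formula.

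Use the levels $v_j=2^j\varepsilon\le1$, $j\ge0$, with weights $\frac32g(2v_j)$, and omit tests of zero weight. For $\theta\ge\varepsilon$, the largest level $v_j\le\theta$ satisfies $g(2v_j)\ge g(\theta)$. This gives the power bound. Since $\int_{2v}^{4v}\theta^{-3}d\theta=3/(32v^2)$,
$$A\le51V\sum_j\frac{g(2v_j)}{v_j^2}\le544V\sum_j\int_{2v_j}^{4v_j}\frac{g(\theta)}{\theta^3}\,d\theta\le544V\int_\varepsilon^\infty\frac{g(\theta)}{\theta^3}\,d\theta.\qquad□$$

### E. Proof of Lemma 4

In this proof, the subscripts of $\mathbb P$ and $\mathbb E$ denote the drift of $W$. We have $\mathbb P(\zeta>y)=y\varphi(y)/\varphi(1)$ for $y\ge1$. Hence
$$\mathbb E[\zeta]=2,\qquad\tfrac12\mathbb E[\zeta^2-1]=1+\frac{1-\Phi(1)}{\varphi(1)}.\tag{7}$$

*Quasi-stationarity.* Let $S_0$ be the first time $t\ge1$ with $W_t\le\sqrt t$. Under zero drift, $e^{-s/2}W_{e^s}$ is an Ornstein-Uhlenbeck process, which is reversible with respect to $\varphi$. Its semigroup $(P_s)$, killed at level 1, is therefore symmetric in $L^2((1,\infty),\varphi)$.

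The martingale $W_t^2-t$ vanishes at $S_0$. Optional stopping at $S_0\wedge e^s$ gives $P_s\psi=e^{-s}\psi$ for $\psi(z)=z^2-1$. Since $\omega$ is proportional to $\psi\varphi$, symmetry yields
$$\mathbb P_0\big(S_0>t,\ W_t/\sqrt t\in dz\big)=t^{-1}\omega(z)\,dz,\qquad t\ge1.\tag{8}$$

*Cost.* The boundary defining $S$ equals $\sqrt t$ up to $t_1=4/\varepsilon^2$, and afterwards it is linear with slope $\varepsilon/2$. By (7) and (8), the process survives to $t_1$ with probability $1/t_1$. Given survival, its mean height above the boundary is $\sqrt{t_1}$. Thus
$$\mathbb E_0[\sigma]\le\mathbb E_0[S]=1+\log t_1+\frac1{t_1}\cdot\frac{\sqrt{t_1}}{\varepsilon/2}=2+\log t_1.$$

*Power.* Let $\varepsilon\le\theta\le1$. Wald's likelihood ratio identity, applied conditionally on $\zeta$, gives
$$\tilde q:=\mathbb E\big[L_\theta(1,\zeta)\,\mathbb P_\theta(S=\infty\mid\zeta)\big]=\mathbb E[L_\theta(1,\zeta)]-\mathbb E_0[L_\theta(S,W_S)].$$
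By Taylor's formula and (7),
$$\mathbb E[L_\theta(1,\zeta)]=1+2\theta+\theta^2\Big(1+\frac{1-\Phi(1)}{\varphi(1)}\Big)+O(\theta^3).\tag{9}$$

On the linear part of the boundary, $L_\theta\le1$ because $\theta\ge\varepsilon$. On $[1,t_1]$, the time $S$ has density $t^{-2}$ by (8). With $\chi(v)=e^{v-v^2/2}$ and $v=\theta\sqrt t$, we get
$$\mathbb E_0[L_\theta(S,W_S)]\le\frac{\varepsilon^2}4+2\theta^2\int_\theta^\infty\frac{\chi(v)}{v^3}\,dv=\frac{\varepsilon^2}4+1+2\theta+2\theta^2\int_\theta^\infty\frac{\chi(v)-1-v}{v^3}\,dv.$$
The last integrand is bounded near 0, so extending the integral to 0 changes the expression by $O(\theta^3)$. Since $\chi'=(1-v)\chi$ and $\chi''=(v^2-2v)\chi$, two integrations by parts give
$$2\int_0^\infty\frac{\chi(v)-1-v}{v^3}\,dv=\int_0^\infty(v-2)\chi(v)\,dv=1-\frac{\Phi(1)}{\varphi(1)}.$$
Subtracting from (9), we find $\tilde q\ge2\lambda\theta^2-C\theta^3-\varepsilon^2/4$.

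It remains to remove the factor $L_\theta(1,\zeta)$. Splitting at $\zeta=\theta^{-1/2}$ shows that the power $q$ satisfies
$$\tilde q\le e^{\sqrt\theta}q+\theta^3\,\mathbb E[\zeta^6e^\zeta].$$
The claim follows from $1-\sqrt\theta\le e^{-\sqrt\theta}\le1$. □

### F. Proof of Theorem 1

Put $\varepsilon=(f\gamma)^{-1/2}\le1$ and $\Psi=\Psi(f\gamma)$.

*Upper bound.* Apply Lemma 3 with $g=\ell$, and then Lemma 2. Since $f-\frac1{2\gamma}\ge f/2$, the first term in Lemma 2 is at most $1088V\Psi/f$. Monotonicity gives $\Psi\ge\ell(\varepsilon)/(2\varepsilon^2)$, so the second term is at most $4\Psi/f$.

*Lower bound for $\mathcal G$.* Apply Proposition 1 with $m=1$, $\delta=1/2$ and $b=\infty$, and let $h\downarrow0$.

*Lower bound for $\mathcal M_V$.* First consider a permanent translation of $p_\infty$ by 1 at time $\nu$. On $\{T\ge\nu\}$, the alarm cannot precede the first measurement at or after $\nu$, whose time does not depend on the change. The bound (5) holds for any baseline. It shows that this measurement precedes $\nu+s$ with $P$-probability at most $fs$. Hence
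$$D\ge\ell(1)\int_0^{1/f}(1-fs)\,ds=\frac{\ell(1)}{2f}.\tag{10}$$

Next, let $F^{-1}$ be the quantile function of $p_\infty$. Convert a Gaussian measurement $X$ into $F^{-1}(\xi)$, where $\xi$ is drawn uniformly from $(\frac12,1)$ if $X>0$ and from $(0,\frac12)$ otherwise. The law $\mathcal N(0,1)$ becomes $p_\infty$. The law $\mathcal N(\theta,1)$ becomes a law with second moment at most 2 and mean
$$2\,(2\Phi(\theta)-1)\int_{1/2}^1F^{-1}(y)\,dy\ \ge\ c_0\min(\theta,1),$$
where $c_0\in(0,1]$ depends only on $p_\infty$. This law belongs to $\mathcal M_V$.

A feasible probe for $\mathcal M_V$ therefore yields a feasible probe for $\mathcal G$, whose weighted delay for the loss $\ell(c_0\min(\theta,1))$ is at most $D$. The Gaussian lower bound gives
$$fD\ge c\int_\varepsilon^1\frac{\ell(c_0\theta)}{\theta^3}\,d\theta=c\,c_0^2\int_{c_0\varepsilon}^{c_0}\frac{\ell(v)}{v^3}\,dv\ge c\,c_0^2\Psi-\frac c2\,\ell(1).$$
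Together with (10), this gives $(1+c)fD\ge c\,c_0^2\Psi$.

*The integral test.* If the integral converges, then $\Psi$ is bounded, and one fixed $f$ gives $D^*\le\beta$ for all large $\gamma$. If it diverges, then $D^*(f,\gamma)\to\infty$ for every fixed $f$. Since $D^*$ is nonincreasing in $f$, this forces $f^*(\gamma)\to\infty$. □

### G. Proof of Theorem 2

Note that $4\lambda=\sqrt{8\pi e}$.

*Upper bound.* Let $\varepsilon=n^{-1/2}$, and give the one-sigma test weight $1/(4\lambda)$. Add the tests of Lemma 3 for
$$g(\theta)=C'\big(\min(\theta,1)^{5/2}+\varepsilon^2\big),$$
where $C'\ge1/2$ is a sufficiently large absolute constant. By Lemma 4, the total weighted power is at least $\ell(\theta)$ for all $\theta\ge\varepsilon$. Since $\int_\varepsilon^\infty g(\theta)\theta^{-3}d\theta\le3C'$, the total cost satisfies
$$A\le\frac{\log n}{4\lambda}+C.$$

The first term in Lemma 2 is at most $\frac Af(1+\frac1{f\gamma})\le(A+C)/f$. The second term is 0 if $\varepsilon=\eta$, and at most $\gamma\varepsilon^2=1/f$ otherwise. This proves the upper bound in (1).

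*Lower bound.* Let $J=\log n$, and set
$$m=J^{-5},\qquad\delta=J^{-2},\qquad\varepsilon=J^4n^{-1/2},\qquad b=(1+fh)^{-1/2}.$$
If $\varepsilon\ge b$, then $\log\frac n{1+fh}\le8\log J$, and (2) is trivial for large enough $C$.

Otherwise we apply Proposition 1. We have $\varepsilon\ge\eta$, $m\delta\varepsilon^2f\gamma\ge J$, $H(\delta)\le C/J$ and $fh\ell(b)\le1/2$. Therefore
$$fD_h+\frac12\ge\frac{1-C/J}{2\lambda}\,\log\frac b\varepsilon,\qquad\text{where}\quad\log\frac b\varepsilon=\frac12\log\frac n{1+fh}-4\log J\le\frac J2.$$
This proves (2). Letting $h\downarrow0$ gives the lower bound in (1).

*Frequency.* Let $\eta=0$ and $f=x\log\gamma/(4\lambda\beta)$ for a fixed $x>0$. By (1), $D^*(f,\gamma)\to\beta/x$ as $\gamma\to\infty$. Monotonicity in $f$ gives the formula for $f^*(\gamma)$. □

### H. Proof of Theorem 3

Gaussian partial sums are the values of a Brownian motion at integer times. It therefore suffices to prove the inequality in continuous time and its sharpness in discrete time.

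We may assume $\mathbb E_0[\sigma]<\infty$. Wald's likelihood ratio identity gives $\mathbb P_\theta(\sigma=\infty)=\mathbb E_0[1-L_\theta(\sigma,W_\sigma)]$. Let $\rho$ have density $a\theta^{-3}$ on $[\varepsilon,\infty)$, with $a=m\varepsilon^2$. Since $1-M\le-\log M$, Lemma 1 gives
$$\int_\varepsilon^\infty\mathbb P_\theta(\sigma=\infty)\,\theta^{-3}d\theta\le(\lambda+Cm^{1/5})\,\mathbb E_0[\sigma].$$
Let $m\downarrow0$ and then $\varepsilon\downarrow0$.

For the one-sigma test, Lemma 4 shows that the integral is at least $2\lambda\log(1/\varepsilon)-C$, while $\mathbb E_0[\sigma]\le2\log(1/\varepsilon)+C$. The ratio tends to $\lambda$ as $\varepsilon\downarrow0$. □
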